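# Discrete-time Mean-field Stochastic $H_\infty$ Control with a Finite-Alphabet Broadcast of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract** A mean-field $H_\infty$ controller feeds back the population mean, which depends on the unknown disturbance and has to be communicated. We ask how many bits per step must be broadcast to $M$ particles, each measuring its own state, to attain a given finite horizon attenuation level above the mean-field optimum. Firstly, if the multiplicative noise has no atoms and a rank condition holds, then $\log\log\log M+O(1)$ bits suffice for large $M$, with no bound on the size of the disturbance. Secondly, a test on the Riccati solution gives a matching lower bound for all Borel controllers. The rate is therefore exact on a nonempty open set of systems, and for these systems no finite alphabet works in the mean-field limit. Thirdly, for two-step systems without noise in the first step, at all but one level and for large $M$, either no broadcast is needed or no finite alphabet suffices.

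## 1 Introduction

We study the population

$$
\begin{cases}
x_i(k+1)=Ax_i+\tilde A\bar x+B\nu_i+\tilde B\bar\nu+Fu_i+[Cx_i+\tilde C\bar x+D\nu_i+\tilde D\bar\nu]\,\omega_i(k),\\[2pt]
z_i(k)=\begin{bmatrix}\Phi x_i\\ \Psi u_i\end{bmatrix},\qquad \Psi^T\Psi=I,\qquad x_i(0)=0,
\end{cases}\tag{1.1}
$$

where $1\le i\le M$, $0\le k\le K$, and all matrices and signals on the right are taken at time $k$. Here $x_i\in R^n$, $\nu_i\in R^l$ and $u_i\in R^q$ are the state, disturbance and control of particle $i$, and a bar denotes the average over the particles. For $M=\infty$ we keep one representative particle and read the bar as expectation. This gives the mean-field system of Zhang and Ma [1]. Their motivating particle model has common inputs, whereas in (1.1) each particle has its own.

The controller of [1] has the form

$$u_i(k)=U(k)x_i(k)+\tilde U(k)\bar x(k).\tag{1.2}$$

In mean-field linear-quadratic control [2], the expected state can be computed in advance. In $H_\infty$ control it is driven by the disturbance, so it must be measured and sent to the particles. This leads to our question: *how many bits about the mean are needed to keep the attenuation level?*

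The Riccati theory of mean-field $H_\infty$ control, from [1] to the recent necessary and sufficient conditions of Han and Ji [3] in continuous time, uses the exact mean. The same is true of the linear-quadratic teams with mean-field sharing in [4]. For a single plant, finitely many bits suffice for moment stabilization [5], and [6] studies rate-cost trade-offs in $H_\infty$ control with an uncertain initial state. Logarithmic quantizers can give a finite gain from disturbances [7], but they have infinitely many levels. The closest result to ours is that of Martins [8], who proved that finite-set feedback cannot give an unstable linear plant a finite $\ell_p$ gain. His theorem does not settle our question, because the particles in (1.1) also have analog local measurements.

We show that multiplicative noise can tell most particles the order of magnitude of the mean. The remaining task is to warn a few outlying particles that their own magnitude is misleading. Under Assumption 3.3 below, this takes at most $\log\log\log M+O(1)$ bits, and on an open set of systems no controller can do better.

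The code combines two known devices. One is modulo quantization with side information, as in [9], which we apply to an exponent. The other is a small hash family from which the sender selects a member, as in Linial [10] and Haramaty and Sudan [11]. To our knowledge, the resulting closed-loop rate and its converse are new.

Section 2 derives a one-step inequality from the Riccati equations. Section 3 constructs the code, and Section 4 proves the main theorems. Section 5 gives the algorithm and an example, and Section 6 concludes.

We use the following notation. $\langle y\rangle=\bar y$: the population average. $y_i^\circ=y_i-\bar y$. $|y|_X^2=y^TXy$. $\|y\|^2=\mathbf E\langle|y|^2\rangle$, summed over $0\le k\le K$ when $y$ is a sequence. $\mathbb A=A+\tilde A$, and likewise $\mathbb B,\mathbb C,\mathbb D$. Logarithms are to base 2. The letter $c$ denotes constants that do not depend on $M$, the disturbance or the controller. "Large $M$" includes $M=\infty$ unless we say "finite".

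## 2 Riccati Equations and a One-Step Inequality

The $\omega_i(k)$ are independent copies of a variable $\omega$ with mean 0 and variance 1. They are independent of an atomless $\sigma$-algebra $\mathcal F_{-1}$, and $\mathcal F_k$ is generated by $\mathcal F_{-1}$ and all noises up to time $k$. A disturbance is any square integrable array with $\nu_i(k)$ measurable with respect to $\mathcal F_{k-1}$. Thus $\mathcal F_{-1}$ lets the disturbance randomize from time 0, a convention that differs slightly from [1].

A controller is *causal* if $u(k)$ is $\mathcal F_{k-1}$-measurable and does not depend on $\nu(j)$ for $j\ge k$. We write $\|L_K\|<\gamma$ if, for some $\gamma'<\gamma$, the closed loop satisfies $\|z\|\le\gamma'\|\nu\|$ for all disturbances.

**Definition 2.1** A *broadcast controller with $N$ symbols* has the form
$$u_i(k)=g_{i,k}\big(x_i(0),\dots,x_i(k);\,s(0),\dots,s(k)\big),\qquad s(k)\in\{1,\dots,N\},$$
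with $g_{i,k}$ Borel. The symbol $s(k)$ is a Borel function of the states of all particles up to time $k$. For $M=\infty$, it is any function of the law of $(x(0),\dots,x(k))$. Let $N(\gamma,M)$ be the least $N$ for which such a controller has $\|L_K\|<\gamma$, and let $N(\gamma,M)=\infty$ if there is none.

The required rate is thus $\log N(\gamma,M)$ bits per step.

We use the standard game recursion [12], split into deviation and mean as in [1]. Put $P(K+1)=Q(K+1)=0$. Given $P=P(k+1)$ and $Q=Q(k+1)$, define

$$
\begin{aligned}
\varphi_k(x,u,\nu)&=|\Phi x|^2+|u|^2-\gamma^2|\nu|^2+|Ax+B\nu+Fu|_P^2+|Cx+D\nu|_P^2,\\
\tilde\varphi_k(x,u,\nu)&=|\Phi x|^2+|u|^2-\gamma^2|\nu|^2+|\mathbb Ax+\mathbb B\nu+Fu|_Q^2+|\mathbb Cx+\mathbb D\nu|_P^2,\\
H(k)&=\gamma^2I-B^TPB-D^TPD,\qquad \tilde H(k)=\gamma^2I-\mathbb B^TQ\mathbb B-\mathbb D^TP\mathbb D .
\end{aligned}
$$

If $H(k),\tilde H(k)>0$, completing squares in $\nu$ and then in $u$ defines the matrices in

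$$
\begin{aligned}
\varphi_k&=|x|^2_{P(k)}+|u-Ux|^2_{\Gamma}-|\nu-Vx-Wu|_H^2,\\
\tilde\varphi_k&=|x|^2_{Q(k)}+|u-\mathbb Ux|^2_{\tilde\Gamma}-|\nu-\mathbb Vx-\mathbb Wu|_{\tilde H}^2 .
\end{aligned}\tag{2.1}
$$

The maximum of each form over $\nu$ is at least $|u|^2$, so inductively $P(k),Q(k)\ge0$ and $\Gamma,\tilde\Gamma\ge I$. Set $\tilde U=\mathbb U-U$. We call $\gamma$ *admissible* if $H(k),\tilde H(k)>0$ for all $k$, and we write $\gamma^*$ for the infimum of the admissible levels. Put

$$
\begin{aligned}
\ell_k&=\mathbf E\langle|u^\circ-Ux^\circ|_\Gamma^2\rangle+\mathbf E|\bar u-\mathbb U\bar x|^2_{\tilde\Gamma},\\
d_k&=\mathbf E\langle|\nu^\circ-Vx^\circ-Wu^\circ|_H^2\rangle+\mathbf E|\bar\nu-\mathbb V\bar x-\mathbb W\bar u|^2_{\tilde H}.
\end{aligned}
$$

**Lemma 2.2** If $\gamma$ is admissible, then for all adapted square integrable inputs,
$$\|z\|^2-\gamma^2\|\nu\|^2=\sum_{k=0}^K(\ell_k-d_k)+\mathcal R,\qquad |\mathcal R|\le \frac cM\big(\|u\|^2+\|\nu\|^2\big).\tag{2.2}$$

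*Proof* Write (1.1) as $x_i(k+1)=f_i(k)+b_i(k)\omega_i(k)$, and let $\mathcal V_k=\mathbf E\langle|x^\circ(k)|^2_{P(k)}\rangle+\mathbf E|\bar x(k)|^2_{Q(k)}$. Independence of the noises gives
$$\mathcal V_{k+1}=\mathbf E\big[\langle|f^\circ|_P^2+|b^\circ|_P^2\rangle+|\bar f|_Q^2+|\bar b|_P^2\big]+M^{-1}\mathbf E\langle b^T(Q-P)b\rangle .$$
Apply (2.1) to $(x^\circ,u^\circ,\nu^\circ)$ and to $(\bar x,\bar u,\bar\nu)$. This yields
$$\|z(k)\|^2-\gamma^2\|\nu(k)\|^2+\mathcal V_{k+1}-\mathcal V_k=\ell_k-d_k+M^{-1}\mathbf E\langle b^T(Q-P)b\rangle .$$
Sum over $k$ and use $\|b\|\le c(\|u\|+\|\nu\|)$. ∎

**Lemma 2.3** Let $1\le k\le K$ and $H(j),\tilde H(j)>0$ for $j\ge k$. Suppose a causal controller satisfies $\|z\|\le\gamma'\|\nu\|$ for all $\nu$, where $\gamma'\le\gamma$. If $\nu(j)=0$ for $j<k-1$ and $\nu(k-1)=\alpha$, then $x(j)=0$ and $u(j)=0$ for $j<k$, and
$$\ell_k+(\gamma^2-\gamma'^2)\|\alpha\|^2\le \mathbf E\langle|\alpha^\circ|^2_{H(k-1)}\rangle+\mathbf E|\bar\alpha|^2_{\tilde H(k-1)}+\frac cM\|\alpha\|^2.\tag{2.3}$$

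*Proof* Switching the disturbance off from time $j$ onwards does not change $u(j)$. Hence
$$\|u(j)\|^2\le\gamma^2\sum_{j'<j}\|\nu(j')\|^2,$$
which proves the first claim.

For $j\ge k$, choose $\nu_i=Vx_i^\circ+Wu_i^\circ+\mathbb V\bar x+\mathbb W\bar u$, so that $d_j=0$. By the same estimate and induction, $\|u\|+\|\nu\|\le c\|\alpha\|$. Now sum the stage identities of Lemma 2.2 from time $k-1$. At that first stage no definiteness is needed, since $\varphi_{k-1}(0,0,\nu)=-|\nu|_H^2$ and $\tilde\varphi_{k-1}(0,0,\nu)=-|\nu|_{\tilde H}^2$. Dropping the terms $\ell_j\ge0$ for $j>k$ gives (2.3). ∎

**Lemma 2.4** Every $\gamma>\gamma^*$ is admissible, and a feedback (1.2) gives $\|L_K\|<\gamma$ for large $M$. If $\gamma<\gamma^*$, no causal controller does so for large $M$.

*Proof* At an admissible level $\gamma_0$, the feedback (1.2) makes every $\ell_k$ zero, so $\|z\|^2\le(\gamma_0^2+c/M)\|\nu\|^2$.

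At an inadmissible level $\gamma_1$, let $k-1$ be the time at which the recursion stops. There is an $\alpha$ with $\|\alpha\|=1$, and with $\bar\alpha=0$ or $\alpha^\circ=0$, for which the first two terms on the right of (2.3) are nonpositive. Thus no fixed $\gamma'<\gamma_1$ is attainable for large $M$. These two facts imply all the claims. ∎

## 3 Broadcasting the Mean

In the next lemma, particle $i$ knows a number $\rho_i$. The sender knows all the $\rho_i$ and wants to convey a vector $m$ of arbitrary magnitude.

**Lemma 3.1** Let $0<\varepsilon<1$ and $\Lambda\ge1$. There are constants $\Lambda'$ and $C_1$, depending only on $n,\varepsilon,\Lambda$, with the following property. For $16\le M<\infty$, there are an alphabet of at most $C_1\log\log M$ symbols and a Borel decoder $\psi(\rho,s)\in R^n$ with $|\psi(\rho,s)|\le\Lambda'\rho$, such that
$$\min_s\langle|\psi(\rho,s)-m|^2\rangle^{1/2}\le\min\Big\{\sigma,\ 3\varepsilon\sigma+3\big\langle|m|^2\mathbf 1_{\{\Lambda\rho<|m|\}}\big\rangle^{1/2}\Big\}\tag{3.1}$$
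whenever $\rho_1,\dots,\rho_M\ge0$ and $|m|\le\sigma:=\langle\rho^2\rangle^{1/2}$.

*Proof* One symbol means "output 0". It has error $|m|\le\sigma$ and settles the case $|m|\le\varepsilon\sigma$. Assume from now on that $|m|>\varepsilon\sigma$.

Choose an integer $L$ with $2^L\ge\max\{\Lambda,\varepsilon^{-2}\}$, and set
$$\Lambda'=2^{L+1},\qquad \eta=(\varepsilon/\Lambda')^2,\qquad J=L+2+\lceil\log(\sqrt M/\varepsilon)\rceil,\qquad T=\lceil4\eta^{-2}\ln J\rceil .$$
There are maps $h_1,\dots,h_T:\mathbb Z/J\mathbb Z\to\{1,\dots,\lceil2/\eta\rceil\}$ such that any two distinct residues collide under at most $\eta T$ of them. Indeed, for independent uniform maps, Hoeffding's inequality bounds the failure probability of one pair by $e^{-T\eta^2/2}\le J^{-2}$.

Let $a=\lfloor\log|m|\rfloor$. In a fixed finite $\varepsilon$-net of the ball of radius 2, choose $\mu$ with $|\mu-2^{-a}m|\le\varepsilon$. The symbol is
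$$s=\big(\mu,\ a\bmod(2L+1),\ t,\ h_t(a)\big),$$
where $t$ is chosen below. There are $O(T)=O(\log\log M)$ possible symbols.

For $\rho>0$, the decoder finds the unique integer $a(\rho)\equiv a\pmod{2L+1}$ within distance $L$ of $\lfloor\log\rho\rfloor$. It outputs $2^{a(\rho)}\mu$ if $h_t(a(\rho))=h_t(a)$. Otherwise, and also when $\rho=0$, it outputs 0. Thus $|\psi|\le\Lambda'\rho$. There are three kinds of particles.

1. If $\Lambda\rho_i<|m|$, then $\rho_i=0$ or $a(\rho_i)\le a$. The error is at most $3|m|$.
2. If $|m|/\Lambda\le\rho_i\le|m|/\varepsilon^2$, then $a(\rho_i)=a$. Whenever $a(\rho_i)=a$, the error is at most $\varepsilon\sigma$.
3. If $\rho_i>|m|/\varepsilon^2$, then $a(\rho_i)\ge a$ and $\rho_i>\sigma/\varepsilon$. These particles form a fraction at most $\varepsilon^2$, and their error is at most $|m|+|\psi|$.

Since $\rho_i\le\sqrt M\sigma<\sqrt M|m|/\varepsilon$, we always have $a(\rho_i)-a<J$. Hence a particle with $a(\rho_i)>a$ passes the hash test for at most $\eta T$ values of $t$. By averaging, some $t$ gives
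$$\langle|\psi|^2\mathbf 1_{\{a(\rho)>a\}}\rangle\le\eta\Lambda'^2\sigma^2=\varepsilon^2\sigma^2 .$$
Minkowski's inequality now gives (3.1). ∎

The last term of (3.1) comes from particles that are much smaller than the mean. The noise will make this term small.

**Lemma 3.2** If $\omega$ has no atoms, then for each $\varepsilon>0$ there is $\delta>0$ such that
$$\mathbf P\big\{|f+b\omega|<\delta(|f|+|b|)\big\}\le\varepsilon^2\qquad\text{for all }f,b\in R^n .$$

*Proof* Choose $T\ge1$ with $\mathbf P\{|\omega|>T\}\le\varepsilon^2$, and let $\delta\le1/3$. If $|f|\ge2T|b|$, then $|f+b\omega|\ge(|f|+|b|)/3$ whenever $|\omega|\le T$. Otherwise, $|f+b\omega|\ge|b|\,\big|\omega+f^Tb/|b|^2\big|$, so the event confines $\omega$ to an interval of length $2\delta(2T+1)$. The distribution function of $\omega$ is uniformly continuous, so a small $\delta$ suffices. ∎

**Assumption 3.3** The variable $\omega$ has no atoms, and at each time $k<K$,
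$$B\nu+\tilde B\nu'=0\ \text{ and }\ D\nu+\tilde D\nu'=0\quad\Longrightarrow\quad\mathbb B\nu'=0 .\tag{3.2}$$

Condition (3.2) says that a disturbance cannot move the mean while leaving a particle untouched. It holds whenever $\begin{bmatrix}B&\tilde B\\D&\tilde D\end{bmatrix}$ has full column rank. This is generic for $l\le n$, and it is true of the numerical example in [1].

## 4 Main Results

**Theorem 4.1** Under Assumption 3.3, for each $\gamma>\gamma^*$ there is $C_2$ such that
$$N(\gamma,M)\le C_2\log\log M$$
for all large finite $M$. All particles can use the same control law.

*Proof* Take the gains (2.1) at a level $\gamma_0\in(\gamma^*,\gamma)$. Fix $\varepsilon\in(0,1)$, and let $\delta$ be given by Lemma 3.2. Let $\psi_k$ and $\Lambda_k'$ come from Lemma 3.1 with parameters $(\varepsilon,\Lambda_k)$, where $\Lambda_k$ is specified below. Define
$$\rho_i(k)=\Big(\sum_{j\le k}|x_i(j)|^2\Big)^{1/2},\qquad u_i(k)=Ux_i(k)+\tilde U\psi_k(\rho_i(k),s(k)).\tag{4.1}$$
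Here $s(k)$ is the first symbol that minimizes $\langle|e(k)|^2\rangle$, where $e_i(k)=\psi_k(\rho_i(k),s(k))-\bar x(k)$.

In this proof, $c$ and $c_1$ are independent of $\varepsilon$ and of the $\Lambda_k$. The first bound in (3.1) gives $\|e(k)\|\le\|\rho(k)\|$. By induction on $k$, the norms of $x,u,\rho$, and of the drift $f$ and noise coefficient $b$, are all at most $c\|\nu\|$.

By (3.2), $\mathbb B\nu'$ is a linear function of $(B\nu+\tilde B\nu',\,D\nu+\tilde D\nu')$. Therefore, for every particle $i$ and every time before $K$,
$$|\mathbb B\bar\nu|\le c\big(|f_i|+|b_i|+|x_i|+|u_i|+|\bar x|\big).$$
We also have $|u_i(j)|\le c(1+\Lambda_j')\rho_i(j)$ and
$$\bar x(j+1)=(\mathbb A+F\mathbb U)\bar x+\mathbb B\bar\nu+F\tilde U\bar e+\langle b\omega\rangle .$$
Iterating from $\bar x(0)=0$, we obtain for every $i$
$$|\bar x(k)|\le c_1\sum_{j<k}\Big[|f_i(j)|+|b_i(j)|+(1+\Lambda'_j)\rho_i(k)+|\bar e(j)|+|\langle b(j)\omega(j)\rangle|\Big].$$

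Let $E_i(j)$ be the event $|x_i(j+1)|<\delta(|f_i(j)|+|b_i(j)|)$. Its probability given $\mathcal F_{j-1}$ is at most $\varepsilon^2$. Off this event, $|f_i(j)|+|b_i(j)|\le\rho_i(k)/\delta$ for $k>j$. Define recursively
$$\Lambda_k=1+2c_1\sum_{j<k}(\delta^{-1}+1+\Lambda_j').\tag{4.2}$$
These numbers do not depend on $M$. We get $|\bar x(k)|\le\frac12\Lambda_k\rho_i(k)+r_i(k)$, where
$$r_i(k)=c_1\sum_{j<k}\Big[(|f_i(j)|+|b_i(j)|)\mathbf 1_{E_i(j)}+|\bar e(j)|+|\langle b(j)\omega(j)\rangle|\Big].$$
In particular, $\Lambda_k\rho_i(k)<|\bar x(k)|$ implies $|\bar x(k)|\le2r_i(k)$.

The variables $f_i(j),b_i(j)$ are $\mathcal F_{j-1}$-measurable, and $\|\langle b(j)\omega(j)\rangle\|=M^{-1/2}\|b(j)\|$. Hence (3.1) gives
$$\|e(k)\|\le3\varepsilon\|\rho(k)\|+6\|r(k)\|\le c(\varepsilon+M^{-1/2})\|\nu\|+c\sum_{j<k}\|e(j)\| .$$
By induction, $\|e\|\le c(\varepsilon+M^{-1/2})\|\nu\|$. Finally $\ell_k\le c\|e(k)\|^2$, so Lemma 2.2 yields
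$$\|z\|^2\le(\gamma_0^2+c\varepsilon^2+c/M)\|\nu\|^2 .$$
Choose $\varepsilon$ small and then $M$ large. ∎

We turn to lower bounds. Fix $\gamma>\gamma^*$ and $1\le k\le K$. From now on, $B,\tilde B,D,\tilde D,H,\tilde H$ are taken at time $k-1$, and $U,\tilde U,\Gamma,\tilde\Gamma$ at time $k$. For $v\in R^q$ and $\nu_1,\nu_2,\nu_3\in R^l$, put

$$\kappa=|v|_{\Gamma^{-1}},\quad\tilde\kappa=|v|_{\tilde\Gamma^{-1}},\quad h=\big(|\nu_1|_H^2+|\nu_3|_H^2\big)^{1/2},\quad\tilde h=|\nu_2|_{\tilde H},$$
$$\Delta=v^T\tilde U\mathbb B\nu_2-\kappa h-\tilde\kappa\tilde h.\tag{4.3}$$

If $\Delta>0$ and $B\nu_1=\mathbb B\nu_2$, then $\kappa,\tilde\kappa,h,\tilde h$ are all positive. In that case we set $t_0=\kappa\tilde h/(\tilde\kappa h)$.

Consider a broadcast controller with $\|L_K\|<\gamma$ and a disturbance $\alpha$ as in Lemma 2.3. The states before time $k$ vanish, so the earlier symbols are constants. Hence
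$$y_i:=v^T\big(u_i(k)-Ux_i(k)\big)=w_i(x_i(k),s(k))$$
for Borel functions $w_i$ that do not depend on $\alpha$. Moreover,
$$\ell_k\ge\kappa^{-2}\|y^\circ\|^2+\tilde\kappa^{-2}\|\bar y-v^T\tilde U\bar x(k)\|^2,\qquad \mathbf E\bar x(k)=\mathbb B\,\mathbf E\bar\alpha .$$
By (2.3) and the Cauchy–Schwarz inequality, $\|y\|\le c\|\alpha\|$ and, for every $t>0$,

$$\mathbf E\bar y-\frac{\|y^\circ\|}{\sqrt t}\ \ge\ v^T\tilde U\mathbb B\,\mathbf E\bar\alpha-\Big(\frac{\kappa^2}t+\tilde\kappa^2\Big)^{1/2}\Big(\mathbf E\langle|\alpha^\circ|_H^2\rangle+\mathbf E|\bar\alpha|^2_{\tilde H}+\frac cM\|\alpha\|^2\Big)^{1/2}.\tag{4.4}$$

The right side equals $\Delta$ when $t=t_0$, $\bar\alpha=\nu_2$, $\mathbf E\langle|\alpha^\circ|_H^2\rangle=t_0h^2$ and $M=\infty$.

In the next theorem, *data* means the coefficient matrices together with $\gamma$. The dimensions, the horizon and the law of $\omega$ are fixed.

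**Theorem 4.2** Suppose that $\gamma>\gamma^*$ and that, for some $k$, the matrix $B$ has full row rank, $D=0$, and there are $v,\nu_1,\nu_2,\nu_3$ with
$$B\nu_1=\mathbb B\nu_2,\qquad B\nu_3=\mathbb D\nu_2,\qquad\Delta>0 .$$
Then there are $c_2>0$ and a neighborhood of these data, in which $D$ need not vanish, on which
$$N(\gamma,M)\ge c_2\log\log M\ \text{ for all large finite }M,\qquad N(\gamma,\infty)=\infty .$$

*Proof* We disturb most particles at one scale and let a few outliers imitate them at a larger scale. Some symbol must then make the particles respond differently at the two scales.

The numbers $h,\tilde h,t=t_0,\Delta$ are computed from the original data. Admissibility persists near these data, and the matrices in (2.1) vary continuously. Let $g$ be a standard Gaussian vector in $R^l$ and $\omega'$ a copy of $\omega$, with $g,\omega,\omega'$ independent. For $0<\tau\le1$, define, again from the original data,
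$$\beta=\nu_2+\tau g,\qquad\beta'=\nu_1+\omega'\nu_3+\tau g,\qquad Y=\mathbb B\nu_2+\omega\,\mathbb D\nu_2+\tau Bg .$$

First let $M$ be finite, and take a controller with $N$ symbols and $\|L_K\|<\gamma$. We may assume $N\le\log M$. Let $[\,\cdot\,]_L$ denote truncation to $[-L,L]$. For $\lambda>1$ and $0\le a\le a_{\max}:=\lfloor\log M/(4\log\lambda)\rfloor$, set
$$T_a(s)=\frac1M\sum_{i=1}^M\mathbf E\big[\lambda^{-a}w_i(\lambda^aY,s)\big]_L,\qquad s=1,\dots,N .$$
We show that the vectors $T_a\in[-L,L]^N$ are separated.

Below, $o(1)$ denotes a quantity that, for fixed $\tau$ and $L$, becomes arbitrarily small when the data are close to the original ones and $\lambda$ and $M$ are large. This smallness is uniform in the controller and in the scales.

*Step 1: the disturbance.* Fix $a<b\le a_{\max}$, and put $r=\lambda^{b-a}$ and $p=t/r^2$. Then $p\le t/\lambda^2$ and $pM\ge t\sqrt M$. Reserve $G=\lceil\sqrt M\rceil$ particles. For each other particle, take independent copies $\beta_i,\beta_i'$ and an independent Bernoulli($p$) variable $\chi_i$, all $\mathcal F_{-1}$-measurable, and set
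$$\alpha_i=\lambda^a\big[(1-\chi_i)\beta_i+\chi_ir\beta_i'\big].$$
For a reserved particle, set $\chi_i=0$ and $\alpha_i=-G^{-1}\sum_j(\alpha_j-\mathbf E\alpha_j)$, summed over the unreserved particles.

Then $\bar\alpha$ is deterministic, so the pairs $(\chi_i,x_i(k))$ of the unreserved particles are independent. From here on, measure $\alpha$, $x$ and $y$ in units of $\lambda^a$. The reserved particles contribute $O(1/G)$ to $\|\alpha\|^2$, and
$$\bar\alpha=(1-G/M)\big((1-p)\nu_2+(t/r)\nu_1\big)=\nu_2+o(1),\qquad\mathbf E\langle|\alpha^\circ|_H^2\rangle=th^2+O(\tau^2)+o(1).$$
Consequently $\|y\|\le C_0$, with $C_0$ independent of $\tau$ and $L$, and (4.4) gives
$$\mathbf E\bar y-t^{-1/2}\|y^\circ\|\ge\Delta-O(\tau^2)-o(1).$$

*Step 2: comparison with the outliers.* Let $Z=p^{-1}\langle\chi y/r\rangle$. We have $\|\chi\|\le\sqrt p$ and $\|\bar\chi\|^2\le p^2+p/M\le2p^2$. Splitting $y=y^\circ+\bar y$ gives
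$$\mathbf EZ\le t^{-1/2}\|y^\circ\|+\sqrt2\,C_0/\lambda .$$
Since $|y-[y]_L|\le y^2/L$, truncating $y$ in $\bar y$ and $y/r$ in $Z$ changes their expectations by at most $C_0^2/L$ and $C_0^2/(tL)$. Hence
$$\mathbf E\Big[\langle[y]_L\rangle-p^{-1}\langle\chi[y/r]_L\rangle\Big]\ge\Delta-O(\tau^2)-O(1/L)-o(1).\tag{4.5}$$

*Step 3: both groups observe nearly the law of $Y$.* For an unreserved particle,
$$
\begin{aligned}
x_i(k)&=(B+\omega_iD)\beta_i+(\tilde B+\omega_i\tilde D)\bar\alpha&&\text{if }\chi_i=0,\\
x_i(k)/r&=(B+\omega_iD)\beta_i'+(\tilde B+\omega_i\tilde D)\bar\alpha/r&&\text{if }\chi_i=1 .
\end{aligned}
$$
Given $(\omega_i,\omega_i')$, both vectors are Gaussian. In the limit defining $o(1)$, their covariances tend to $\tau^2BB^T>0$. Their means tend to $\mathbb B\nu_2+\omega_i\mathbb D\nu_2$ and $\mathbb B\nu_2+\omega_i'\mathbb D\nu_2$, respectively. By Scheffé's lemma and dominated convergence, both laws are within $o(1)$ of the law of $Y$ in total variation.

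*Step 4: separation.* Evaluate the two averages in (4.5) with a fixed symbol $s$ in place of $s(k)$. The reserved particles contribute at most $LG/M$. By Step 3, the remaining parts have expectations $T_a(s)+o(1)$ and $T_b(s)+o(1)$, uniformly in $s$. By independence, each has variance at most $L^2/(pM)$.

The expected maximum over $s$ of each random deviation is therefore at most $NL(pM)^{-1/2}=o(1)$. So we may substitute the random symbol $s(k)$, and (4.5) becomes
$$\mathbf E\big[T_a(s(k))-T_b(s(k))\big]\ge\Delta-O(\tau^2)-O(1/L)-o(1).$$
Choose $\tau$ and $L$, and then the neighborhood and $\lambda$, so that the right side is at least $\Delta/2$ for all large $M$.

The vectors $T_a$ are then $\Delta/2$-separated in the maximum norm. Comparing volumes gives
$$a_{\max}+1\le(1+4L/\Delta)^N,$$
which implies $N\ge c_2\log\log M$.

For $M=\infty$, use the same disturbance without reserved particles. The averages and the symbol are now deterministic, so there is no sampling error and $a_{\max}$ is arbitrary. The last inequality then excludes every finite $N$. ∎

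When (3.2) fails, a finite alphabet can be insufficient even for a finite population.

**Theorem 4.3** Suppose that $\gamma>\gamma^*$ and that, for some $k$, there are $v,\nu_1,\nu_2$ with
$$B\nu_1=\mathbb B\nu_2,\qquad D\nu_1=\mathbb D\nu_2,\qquad\Delta>0\ \text{ for }\nu_3=0.\tag{4.6}$$
Then $N(\gamma,M)=\infty$ for all large $M$.

*Proof* Let $\xi_i\in\{0,1\}$ be deterministic, with $p=\bar\xi\to1/(1+t_0)$ as $M\to\infty$. For $M=\infty$, let $\xi$ be a Bernoulli variable with this limiting mean. Put $t=(1-p)/p$ and
$$\alpha_i=r\big[\nu_2+(\xi_i/p-1)\nu_1\big],\qquad r>0.$$
Then $\bar\alpha=r\nu_2$ and $\langle|\alpha^\circ|_H^2\rangle=r^2th^2$. For large $M$, (4.4) gives $\mathbf E\bar y-t^{-1/2}\|y^\circ\|\ge r\Delta/2$ for all $r$.

On the other hand, $x_i(k)=(r\xi_i/p)(B\nu_1+\omega_iD\nu_1)$. A particle with $\xi_i=0$ therefore has $|y_i|\le w_0:=\max_{j,s}|w_j(0,s)|$, which is finite for a finite alphabet. From
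$$(1-p)\bar y=\langle(1-\xi)y\rangle+\langle(\xi-p)y^\circ\rangle$$
we get $\mathbf E\bar y\le w_0+t^{-1/2}\|y^\circ\|$. Letting $r\to\infty$ gives a contradiction. ∎

For two-step systems without noise in the first step, this test is exact. The proof uses a decomposition of bilinear forms that comes from work on the operator-space Grothendieck theorem [13, 14]. We include its short finite-dimensional proof.

**Theorem 4.4** Let $K=2$ and $D(0)=\tilde D(0)=0$. Let $\gamma_{\rm loc}$ be the infimum of the levels $\gamma>\gamma^*$ at which (4.6) has no solution for $k=1$. For fixed $\gamma$ and all large $M$,
$$N(\gamma,M)=\infty\ \text{ if }\gamma^*<\gamma<\gamma_{\rm loc},\qquad N(\gamma,M)=1\ \text{ if }\gamma>\gamma_{\rm loc}.$$
In the second case, linear local feedback suffices.

*Proof* The first case is Theorem 4.3. In the second, work at a level $\gamma_0\in(\gamma^*,\gamma)$ at which (4.6) has no solution. Put $|v|_1=\kappa$ and $|v|_2=\tilde\kappa$. On the ranges of $B$ and $\mathbb B$, respectively, define the Euclidean norms
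$$|x|_1=\min\{|\nu|_H:B\nu=x\},\qquad|x|_2=\min\{|\nu|_{\tilde H}:\mathbb B\nu=x\}.$$
On the intersection $\mathcal X$ of these ranges,
$$v^T\tilde Ux\le|v|_1|x|_1+|v|_2|x|_2.\tag{4.7}$$

We claim that $\tilde U=\Theta_1+\Theta_2$ on $\mathcal X$, where $|\Theta_1x|_\Gamma\le|x|_1$ and $|\Theta_2x|_{\tilde\Gamma}\le|x|_2$. Such sums form a compact convex set. Its support function at $S\in R^q\otimes\mathcal X$ is $\|S\|_{*1}+\|S\|_{*2}$, the sum of the nuclear norms for the two pairs of Euclidean norms.

For $j=1,2$, the singular value decomposition gives a full-rank factorization $S=V_jX_j^T$ in which the squared $j$-norms of the columns of each factor sum to $\|S\|_{*j}$. Then $V_2=V_1G$ and $X_2=X_1G^{-T}$ for an invertible $G$. Multiplying both $V_j$ and $X_j$ on the right by one orthogonal matrix preserves these properties. By the singular value decomposition of $G$, we may thus assume that $G$ is positive diagonal.

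Now the product $|v|_2|x|_2$ for each pair of columns is the same in both factorizations. Summing (4.7) over the columns and applying the Cauchy–Schwarz inequality bounds the pairing of $\tilde U$ with $S$ by $\|S\|_{*1}+\|S\|_{*2}$. This proves the claim.

Extend $\Theta_1$ and $\Theta_2$ to the ranges of $B$ and $\mathbb B$ by orthogonal projection onto $\mathcal X$ in the respective norms. The maps $\Theta_1$ and $\tilde U-\Theta_2$ agree on $\mathcal X$, so they have a common linear extension $\Theta$. Set $u_i(0)=u_i(2)=0$ and $u_i(1)=(U+\Theta)x_i(1)$. Then $\ell_0=\ell_2=0$ and
$$\ell_1=\mathbf E\langle|\Theta B\nu^\circ(0)|_\Gamma^2\rangle+\mathbf E|(\Theta-\tilde U)\mathbb B\bar\nu(0)|^2_{\tilde\Gamma}\le d_0 .$$
Lemma 2.2 gives $\|z\|^2\le(\gamma_0^2+c/M)\|\nu\|^2$. ∎

**Remark 4.5** A mixed $H_2/H_\infty$ controller must satisfy $\|L_K\|<\gamma$. Theorems 4.2 and 4.3 therefore also constrain every broadcast implementation of the design in [1] that keeps its attenuation level.

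## 5 Algorithm and Numerical Example

The controller of Theorem 4.1 is obtained as follows.

i) Choose $\gamma_0\in(\gamma^*,\gamma)$ and solve (2.1) backward for $U(k)$ and $\tilde U(k)$.

ii) Choose $\varepsilon$ small, compute $\Lambda_k$ forward by (4.2), and fix the nets and hash maps of Lemma 3.1.

iii) At time $k$, the coordinator broadcasts the symbol with the least mean square decoding error.

iv) Each particle updates $\rho_i(k)$ and applies (4.1).

**Example 5.1** Let $n=l=q=1$, $K=2$, and
$$x_i(1)=\nu_i(0)+\vartheta\,\bar\nu(0)\omega_i(0),\qquad x_i(2)=3\bar x(1)+3u_i(1),$$
with $\Phi(2)=1$, $\Psi=1$ and all other coefficients zero. The recursion (2.1) gives
$$\Gamma(1)=\tilde\Gamma(1)=10,\quad U(1)=0,\quad\tilde U(1)=-0.9,\quad P(1)=0,\quad Q(1)=0.9,$$
$$H(0)=\gamma^2,\qquad\tilde H(0)=\gamma^2-0.9 .$$
Thus $\gamma^*=\sqrt{0.9}$, whatever $\vartheta$ and the law of $\omega$ are. With $k=1$, $v=-1$, $\nu_1=\nu_2=1$ and $\nu_3=\vartheta$,
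$$\Delta=0.9-\frac{\gamma\sqrt{1+\vartheta^2}+\sqrt{\gamma^2-0.9}}{\sqrt{10}} .$$

**Table 1** Alphabet size at $\gamma=1$ for large finite $M$

| Noise | $N(1,M)$ |
|---|---|
| $\vartheta=0$ | $\infty$ |
| $\vartheta=1$, $\omega$ without atoms | of order $\log\log M$ |
| $\vartheta=1$, $\omega=\pm1$ | $\infty$ |

The first row follows from Theorem 4.4, which gives $\gamma_{\rm loc}=\sqrt{10}/2$. In the second row, Assumption 3.3 holds and $\Delta>0.35$, so Theorems 4.1 and 4.2 apply.

For the third row, take $\nu_i(0)=r$ for all $i$ and no later disturbance. Let $\pi$ be the fraction of particles with $\omega_i(0)=1$, so that $\bar x(1)=2\pi r$. The other particles have $x_i(1)=0$, and with a finite alphabet their controls stay bounded as $r\to\infty$. Since $9(\bar x+u)^2+u^2\ge0.9\bar x^2$,
$$\liminf_{r\to\infty}\frac{\|z\|^2}{\|\nu\|^2}\ge\mathbf E\big[4\pi^2\big(9(1-\pi)+0.9\pi\big)\big],$$
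and the right side tends to $4.95>1$ as $M\to\infty$.

The three systems have the same Riccati solution, yet only the second admits a finite alphabet at this level. In particular, the hypothesis on atoms cannot be dropped from Theorem 4.1.

**Corollary 5.2** Let $\omega$ have no atoms, $K\ge2$, $l=q=n$ and $\Phi(k)\in R^{n\times n}$. There is a nonempty open set of data with $\gamma>\gamma^*$ on which
$$\log N(\gamma,M)=\log\log\log M+O(1)\quad(M\to\infty),\qquad N(\gamma,\infty)=\infty .$$

*Proof* Take $n$ copies of Example 5.1 with $\vartheta=\gamma=1$, and extend the horizon with zero dynamics and $\Phi=0$. Theorem 4.2 gives the lower bounds on a neighborhood of these data. Intersect this neighborhood with the open dense set on which every matrix $\begin{bmatrix}B&\tilde B\\D&\tilde D\end{bmatrix}$ is invertible, and apply Theorem 4.1. ∎

## 6 Conclusion

With atomless noise and the rank condition (3.2), a large finite population attains every level above the mean-field optimum with $\log\log\log M+O(1)$ broadcast bits per step. This rate is optimal on an open set of systems, for which the mean-field limit itself admits no finite rate. The constants depend on the system, the noise law, the horizon and the level. Outside the class of Theorem 4.4, our lower-bound tests are only shown to be sufficient, and we have not determined $N(\gamma,M)$ for every system and level.

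## References

[1] Zhang W H and Ma L M, Discrete-time mean-field stochastic $H_2/H_\infty$ control, arXiv preprint, July 2016.

[2] Elliott R, Li X, and Ni Y H, Discrete time mean-field stochastic linear-quadratic optimal control problems, *Automatica*, 2013, 49: 3222–3233.

[3] Han H and Ji S, Reinforcement learning for finite-horizon stochastic $H_\infty$ control of linear mean-field systems, arXiv:2612.38210.

[4] Arabneydi J and Mahajan A, Team-optimal solution of finite number of mean-field coupled LQG subsystems, arXiv:2012.02052.

[5] Kostina V, Peres Y, Ranade G, and Sellke M, Exact minimum number of bits to stabilize a linear system, arXiv:1807.07686.

[6] Malik V, Kostina V, and Hassibi B, Rate-cost trade-offs in H-infinity control with initial state uncertainty, arXiv:2609.21270.

[7] Fu M and Xie L, The sector bound approach to quantized feedback control, *IEEE Trans. Automat. Control*, 2005, 50: 1698–1711.

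[8] Martins N C, Finite gain $\ell_p$ stabilization requires analog control, *Systems Control Lett.*, 2006, 55: 949–954.

[9] Mayekar P, Suresh A T, and Tyagi H, Wyner-Ziv estimators: Efficient distributed mean estimation with side information, arXiv:2011.12160.

[10] Linial N, Locality in distributed graph algorithms, *SIAM J. Comput.*, 1992, 21: 193–201.

[11] Haramaty E and Sudan M, Deterministic compression with uncertain priors, arXiv:1211.5718.

[12] Başar T and Bernhard P, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, Boston, 1995.

[13] Pisier G and Shlyakhtenko D, Grothendieck's theorem for operator spaces, *Invent. Math.*, 2002, 150: 185–217.

[14] Xu Q, Operator-space Grothendieck inequalities for noncommutative $L_p$-spaces, *Duke Math. J.*, 2006, 131: 525–574.
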